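# Group Testing with Adversarially Placed Pretenders

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the group testing model of Mazumdar and Mohajer, at most $t$ defectives are sought among $n$ items, of which $\tau$ are *pretenders* that act as defective in each test independently with probability $p$. We ask how many nonadaptive tests are needed if one matrix must identify the defectives for every placement of the pretenders. For $p$ bounded away from 1 and $n^{\epsilon}\le t+p\tau\le\sqrt{pn^{1-\epsilon}}$, the answer is $\Theta((t+p\tau/\ln n)^2)$. For fixed $p$, $\tau\ge1$ and $t+\tau\ge\sqrt n$, we find the answer up to an additive $O(n\ln\ln n)$. For fixed $p$, $\tau\ge n^\epsilon$ and $t\le\tau/\ln n$, we show that it is $\Theta(\min\{\tau^2/\ln^2n,\ n\ln(2+\tau^2/n)\})$.**

## I. Introduction

A pooling matrix is often designed once, made public and reused. This paper works out the cost of such a matrix when some items are unreliable and their positions may depend on the matrix.

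In nonadaptive group testing, $m$ subsets of $n$ items are chosen in advance, and each reports whether it contains one of at most $t$ defectives. A matrix that works for every defective set is essentially *disjunct*: no column is covered by $t$ others [6], [10]. For $2\le t\le\sqrt n$, such a matrix needs $\Omega(t^2\log_tn)$ rows [7], [8], [15], and $O(t^2\min\{\ln n,\log_t^2n\})$ rows suffice [10], [13]. These bounds agree when $t$ is a fixed power of $n$. Beyond $t\approx\sqrt n$, individual testing is optimal; see [9] for a sharp form.

Mazumdar and Mohajer [11] added $\tau$ pretenders to this problem and gave the bound $3t(t+p\tau)\ln n$ for exact recovery. Their proof takes a union bound over the defective sets, but holds the pretenders fixed while the matrix is drawn. We ask for a matrix that works wherever the pretenders are. The evident approach is to count pretenders as defectives, which gives bounds quadratic in $t+\tau$. We know of no earlier converse for this model that depends on $\tau$.

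We show that, in the first range given in the abstract, the cost is indeed quadratic in $\tau$, but a pretender weighs only about $p/\ln n$ defectives (Theorem 1). For example, $t=1$, $p=1/2$ and $\tau=n^{1/3}$ require $\Theta(n^{2/3}/\ln^2n)$ tests. The bound of [11], here $O(n^{1/3}\ln n)$, therefore cannot hold for all placements at once. For fixed $p$, once $\tau$ and $(t+\tau)^2/n$ are both polynomially large, we obtain the exact leading constant (Theorem 6). When pretenders dominate, we also determine the order throughout the transition between these ranges (Theorem 7).

### A. Problem Statement

Let $T\subseteq[n]$, $|T|\le t$, be the defectives, and let $S\subseteq[n]\setminus T$, $|S|=\tau$, be the pretenders. We assume $t\ge1$, $t+\tau\le n$ and $0<p<1$. The tests $A_1,\dots,A_m\subseteq[n]$ have independent outcomes, with

$$\mathbb P[Y_j=0]=\begin{cases}0&\text{if }A_j\cap T\ne\emptyset,\\(1-p)^{|A_j\cap S|}&\text{otherwise.}\end{cases}$$

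A matrix together with a decoder $g$ is **universal** if $\mathbb P[g(Y)\ne T]\le1/4$ for every $T$ and $S$. We write $M$ for the least number of tests in a universal scheme. Throughout, $n$ is sufficiently large and $\epsilon>0$ is fixed. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Gamma(i)$, $\Gamma(B)$ | the tests containing item $i$; the tests meeting a set $B$ |
| $\gamma$ | $-\ln(1-p)$ |
| $w(x)$ | $-\ln(1-(1-p)^x)$ |
| $\rho_i=\rho_i(T,S)$ | the probability that every test in $\Gamma(i)$ is positive |

All our schemes use the COMP decoder [1], which outputs the items that lie in no negative test. Its error probability is at most $\sum_{i\notin T}\rho_i$, and in our schemes this sum is $o(1)$ uniformly in $T$ and $S$. Our converses hold for every decoder.

**Remark 1** (Difference with the dilution model). *In [2], [4], the intermittently active items are the ones being sought, and [4] gives a universal design with $O(\tau^2\ln(n/\tau)/p^3)$ tests for finding $\tau$ of them. Here they only need to be ruled out, and one negative test rules out an item.*

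## II. Achievability and converse via covering

Put
$$K=t+p\tau,\qquad\Lambda=\ln(K\ln n),\qquad k=t+\frac{p\tau}{\Lambda},\qquad d=\frac{\ln n}{\ln2k}.$$

**Theorem 1.** *Let $p\le p_0<1$. Then*
$$M=O\big(k^2\min\{\ln n,d^2\}+p\tau\ln n\big).\tag{1}$$
*If $K^2\le pn^{1-\epsilon}$, then*
$$M=\Omega\big(k^2d+p\tau\ln n\big).\tag{2}$$
*In particular, if $n^\epsilon\le K\le\sqrt{pn^{1-\epsilon}}$, then $M=\Theta((t+p\tau/\ln n)^2)$. The constants depend only on $p_0$ and $\epsilon$.*

The theorem also shows where the quadratic law begins. If $p\tau\le(\ln\ln n)^2$, then $M=O((t^2+p\tau)\ln n)$. For fixed $p$ and $t=1$, we get $M=\Theta(\tau\ln n)$ when $1\le\tau\le(\ln\ln n)^2$, whereas $M/(\tau\ln n)\to\infty$ when $(\ln\ln n)^{2+\epsilon}\le\tau\le n^{1/2-\epsilon}$.

The proof uses four lemmas. The first removes the decoder from the problem. It is an analogue of the passage from separable to disjunct matrices [6] and of converses based on disguised items [3].

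**Lemma 2.** *Consider a universal scheme and disjoint sets $T,S$ with $|T|\le t-1$.*

*(a) If $|S|=\tau$, then $\sum_{i\notin T\cup S}\rho_i\le1/3$.*

*(b) If $|S|\le\tau+1$, then $\sum_{i\in S}\rho_i\le4/3$.*

*Proof:* Enlarging $S$ does not decrease any $\rho_i$, so in (b) we may assume $|S|=\tau+1$. Take an item $i$ in the sum with $\rho_i>0$. The outcomes are independent, so conditioning on all tests in $\Gamma(i)$ being positive gives exactly the law of $Y$ under $(T\cup\{i\},S\setminus\{i\})$. This pair is admissible. Hence
$$\mathbb P_{T,S}[g(Y)=T\cup\{i\}]\ge\tfrac34\rho_i.$$
These events are disjoint, which gives (b). In (a) they are all decoding errors, so their total probability is at most $1/4$. ∎

**Lemma 3.** *For every matrix, integer $h\ge1$ and real $\Delta>0$, there is a set $W$ of at most $mh/\Delta$ items such that each item outside $W$ lies in at most $\Delta$ tests having fewer than $h$ elements of $W$.*

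*Proof:* Start with $W=\emptyset$ and add violating items one at a time. Each addition lowers $\sum_j\max\{h-|A_j\cap W|,0\}$, initially $mh$, by more than $\Delta$. ∎

The next two constructions are standard. Lemma 4 is from [10], [13], and Lemma 5 is a robust form of list-disjunctness [5], [12].

**Lemma 4.** *For every integer $\kappa\ge2$, there is a matrix with $O(\kappa^2\min\{\ln n,\lceil\log_\kappa n\rceil^2\})$ rows whose columns have a common weight $\Delta\ge\sqrt{\kappa\ln n}$ and pairwise overlaps at most $\Delta/\kappa$.*

*Proof:* Use $\Delta$ blocks of $q$ tests, and put each item in one test of each block.

For the first bound, take $\Delta=\kappa\lceil18\ln n\rceil$ and $q=2\kappa$, and place the items independently and uniformly. By Chernoff's bound, a given overlap exceeds $\Delta/\kappa$ with probability at most $n^{-3}$.

For the second, take $z=\lceil\log_\kappa n\rceil$, $\Delta=\kappa z\ge\sqrt\kappa\ln n$ and a prime $q\in[\Delta,2\Delta]$. Give the items distinct polynomials of degree less than $z$ over $\mathbb F_q$, and place them according to their values at $\Delta$ points. ∎

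**Lemma 5.** *For integers $N\ge0$, $b\ge1$ and $D\ge3(1+N/b)\ln n$, there is a matrix with $256(N+b)D$ rows and column weight $D$ such that*
$$|\Gamma(B)\setminus\Gamma(W)|\ge3bD/4$$
*for all disjoint $B,W$ with $|B|=b$ and $|W|\le N$.*

*Proof:* Place each item at random in each of $D$ blocks of $256(N+b)$ tests. Reveal $W$ first and then $B$. Each of the $bD$ placements of $B$ lands in an occupied test with conditional probability at most $2^{-8}$. More than $bD/4$ of them do so with probability at most $2^{bD}2^{-2bD}<n^{-2(N+b)}$. There are at most $n^{2(N+b)}$ pairs $B,W$. ∎

*Proof of Thm. 1:* **Achievability.** We stack two matrices. The first leaves only $O(K)$ suspects, and the second clears them.

The first is from Lemma 5, with $N=0$, $b=\lceil4(t+\gamma\tau)\rceil$ and $D=\lceil9\ln n\rceil$. It has $O(K\ln n)$ rows. Let $B$ be any set of $b$ non-defectives. At most $tD$ tests meet $T$, and at most $\gamma\tau D$ tests have more than $1/\gamma$ pretenders. So at least $bD/2$ tests of $\Gamma(B)$ are each negative with probability at least $1/e$. Some $i\in B$ lies in at least $D/2$ of these, and then $\rho_i\le(1-1/e)^{D/2}\le n^{-2}$. Thus fewer than $b$ non-defectives have $\rho_i>n^{-2}$.

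The second is from Lemma 4, with $\kappa=\lceil2t+12\gamma\tau/\Lambda\rceil$, so that $2k\le\kappa=O(k)$. Here $\Delta^2\ge k\ln n\ge e^\Lambda/\Lambda$, which gives $\Delta\ge e^{\Lambda/3}$. An item $i\notin T$ has at least $\Delta/2$ tests that avoid $T$. On average these contain at most $1+2\tau/\kappa$ pretenders. By $1-x\le e^{-x}$ and Jensen's inequality,
$$\rho_i\le\exp\Big(-\frac\Delta2(1-p)^{1+2\tau/\kappa}\Big)\le\exp\Big(-\frac{1-p_0}{2}e^{\Lambda/6}\Big).$$

Since $b=O(e^\Lambda)$ and $\Lambda\to\infty$, the stacked matrix has $\sum_{i\notin T}\rho_i=o(1)$. The term $t\ln n$ in its number of rows is absorbed by the first term of (1).

**Converse, first term.** The hypothesis of (2) gives $\tau\le n^{1-\epsilon}$. For a fixed $S$, the decoder must be able to output each of $n-\tau$ singletons, so $m=\Omega(\ln n)$. We may therefore assume that $k$ exceeds a large constant, and also that $m\le k^2\ln n$.

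We adapt the private-subset argument of [8], [15] to multiple coverings. Let
$$r=\lfloor k/16\rfloor,\qquad s=\max\{1,\lfloor\epsilon d/8\rfloor\}.$$
Put $h=1$ if $t\ge k/2$, and $h=\lceil3\Lambda/\gamma\rceil$ otherwise. In both cases $h\le4\Lambda/p$. Suppose that $m\le r^2s$.

Lemma 3 with $\Delta=rs$ gives a set $W$ with $|W|\le rh$. Call a collection of at most $s$ tests *rare* if at most $h$ items lie in all its tests. The number of collections of at most $s$ tests is at most $(er^2)^s\le k^{2s}\le k^2n^{\epsilon/4}$. Moreover,
$$rh+hk^2n^{\epsilon/4}\le8\Lambda n^{\epsilon/4}K^2/p<n.$$
So some item $i\notin W$ has no rare collection inside $\Gamma(i)$.

Split the tests of $i$ that have fewer than $h$ elements of $W$ into at most $r$ collections of size at most $s$. For each collection, add to $W$ a further $h$ items, other than $i$, that lie in all its tests. Now $i\notin W$, $|W|\le2rh$, and every test of $i$ contains at least $h$ elements of $W$.

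- If $t\ge k/2$, then $|W|\le t-1$. Taking $T=W$ gives $\rho_i=1$.
- Otherwise $p\tau/\Lambda>k/2$, so $|W|\le\tau$. Taking $T=\emptyset$ and $S\supseteq W$ gives $\rho_i\ge1-me^{-3\Lambda}\ge1/2$.

In both cases $S$ can be chosen to avoid $i$, contradicting Lemma 2(a). Hence $m>r^2s=\Omega(k^2d)$.

**Converse, second term.** We may assume $p\tau\ge2$. Put $\sigma=\lfloor\tau/2\rfloor$. At least $2^{-m}\binom n\sigma$ sets of size $\sigma$ have the same value $Z$ of $\Gamma(\cdot)$. Let $S_0$ be one of them. All these sets lie in $V=\{i:\Gamma(i)\subseteq Z\}$, so $|V|\ge n2^{-m/\sigma}$. If $|V|\le2\tau$, this already gives $m=\Omega(\tau\ln n)$.

Otherwise, define for $S\supseteq S_0$
$$\Psi(S)=\sum_{j\in Z}\ \sum_{x\ge|A_j\cap S|}w(x).$$
Every test in $Z$ meets $S_0$, so $\Psi(S_0)\le m\int_0^\infty w(x)\,dx=m\pi^2/(6\gamma)\le2m/p$. Adding $i\in V\setminus S$ to $S$ lowers $\Psi$ by exactly $-\ln\rho_i(\emptyset,S)$.

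Starting from $S_0$, add $\sigma$ items of $V$, each time choosing the one that lowers $\Psi$ most. Some step lowers it by at most $2m/(p\sigma)$. Just before that step, every $i\in V\setminus S$ has $\rho_i\ge e^{-2m/(p\sigma)}$. Enlarge that set $S$ to size $\tau$. At least half of $V$ remains outside it, so Lemma 2(a) gives
$$\tfrac12\,n\,2^{-m/\sigma}e^{-2m/(p\sigma)}\le\tfrac13.$$
Thus $m\ge p\sigma\ln n/3$, which completes (2).

Finally, if $K\ge n^\epsilon$, then $\Lambda=\Theta(\ln n)$, $d=\Theta(1)$ and $p\tau\ln n=o(k^2)$. This gives the last assertion. ∎

## III. The leading constant via three layers of tests

From now on $p$ is fixed, and constants may depend on it. Put
$$\ell=\min\Big\{\tau,\frac{(t+\tau)^2}{n}\Big\},\qquad u=\min\{t,\ell\},\qquad\psi=\max_{s\in\{1,2,\dots\}}s\,w(s).$$

**Theorem 6.** *If $p$ is fixed, $\tau\ge1$ and $t+\tau\ge\sqrt n$, then*
$$M=n\left(\frac{\ln u}{\ln(1/p)}+\frac{\ln(\ell/u)}{\psi}\right)+O(n\ln\ln n).\tag{3}$$

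For example, $t=1$ and $\tau=n^\theta$ with $1/2<\theta<1$ give $M\sim(2\theta-1)n\ln n/\psi$.

*Proof:* Write $N=t+\tau$. Note that $w(1)=\ln(1/p)\le\psi$.

**Achievability.** The first layer consists of large pools. Let $b=\lceil N^2\ln n/n\rceil$. If $b>\tau$, omit this layer. Otherwise use Lemma 5 with $D=\lceil(6+4/w(1))(N/b)\ln n\rceil$, which takes $O(n)$ tests.

Given $B\subseteq S$ with $|B|=b$, put $W=(T\cup S)\setminus B$. The columns of $B$ have total weight $bD$, so at least $bD/2$ tests of $\Gamma(B)\setminus\Gamma(W)$ contain exactly one item of $B$. Hence some $i\in B$ has $\rho_i\le p^{D/2}\le n^{-2}$. Whether or not the layer is used, it leaves at most $\min\{\tau,b\}\le2\ell\ln n$ pretenders with $\rho_i>n^{-2}$. Call them *suspects*.

For the second layer, let $s$ attain $\psi$. Partition the items into $\lceil n/s\rceil$ groups of size at most $s$, and test each group $\lceil\ln(\ell/u)/w(s)\rceil$ times.

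For the third layer, test each item alone $\lceil\ln(u\ln^2n)/w(1)\rceil$ times. The three layers together have the size stated in (3).

Items outside $T\cup S$ now have $\rho_i=0$. At most $\min\{st,2\ell\ln n\}\le2u\ln n$ suspects share a group with a defective, and each has $\rho_i\le1/(u\ln^2n)$. Every other suspect has $\rho_i\le1/(\ell\ln^2n)$. So $\sum_{i\notin T}\rho_i=O(1/\ln n)$.

**Converse.** Take an optimal scheme, so that $m=O(n\ln n)$. Set
$$h=\lceil8(1+1/\gamma)\ln n\rceil.\tag{4}$$
Call a test *saturated* if it contains a defective or at least $\min\{h,|A_j|\}$ pretenders. Let $\beta_i=\sum_{j\in\Gamma(i)}w(|A_j|)$, and let $\alpha_i$ be the part of this sum that comes from tests of size one. Since $(1-p)^h\le n^{-8}$, for any matrix with $m\le n^2$,
$$\rho_i\ge(1-o(1))e^{-\beta_i}\quad\text{if all tests of }i\text{ are saturated.}\tag{5}$$

Apply Lemma 3 with $\Delta=n\ln^4n/N$, obtaining $W$ with $|W|=O(N/\ln^2n)$. Make the items of $W$ pretenders if $\tau\ge t$, and defectives otherwise. Each item outside $W$ then has at most $\Delta$ unsaturated tests. In what follows, an item declared both a pretender and a defective counts as a defective.

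We first claim that
$$\sum_i\alpha_i\ge n\ln u-O(n\ln\ln n).\tag{6}$$
Let $a=\lfloor u/\ln^6n\rfloor$. The claim is trivial if $a<2$, so assume $a\ge2$. Call a test *small* if it has fewer than $h$ items. Call an item *eligible* if it is outside $W$ and lies in at most $\ln^4n$ small tests. All but $O(n/\ln^2n)$ items are eligible.

Suppose that at least $a(1+h\ln^4n)$ eligible items have $\alpha_i\le\ln(a/2)$. Greedily choose a set $L$ of $a$ of them, no two in a common small test, and make them pretenders. Then treat the tests that meet $L$ as follows.

- In each small test of size at least two, make one member outside $L$ defective. This uses at most $a\ln^4n\le t/\ln^2n$ defectives.
- Among the tests that are not small, at most $a\Delta\le N/\ln^2n$ are unsaturated. If $\tau\ge t$, saturate each with $h$ pretenders. If $t>\tau$, saturate each with one defective outside $L$. This is possible because a test contained in $L$ is already saturated.

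In both cases $|T|<t$, $|S|\le\tau$ and $L\subseteq S$. Each $i\in L$ has $\rho_i\ge(1-o(1))e^{-\alpha_i}\ge(2-o(1))/a$, contradicting Lemma 2(b). So all but $O(n/\ln n)$ items have $\alpha_i>\ln(a/2)$, which proves (6).

We next claim that
$$\sum_i\beta_i\ge n\ln\ell-O(n\ln\ln n).\tag{7}$$
If $t>\tau$, then $u=\ell$ and (7) follows from (6). Otherwise let $a=\lfloor\ell/\ln^6n\rfloor$, and again assume $a\ge2$. Suppose that $a$ items outside $W$ have $\beta_i\le\ln(a/2)$. Make them pretenders, and saturate their tests with further pretenders, keeping $T=\emptyset$. This uses at most $|W|+a+ah\Delta=o(\tau)$ pretenders, so (5) contradicts Lemma 2(b). Since $|W|+a=O(n/\ln^2n)$, (7) follows.

Let $m_1$ be the number of tests of size one. Then
$$\sum_i\alpha_i=m_1w(1),\qquad\sum_i\beta_i\le m_1w(1)+(m-m_1)\psi.$$
Consequently,
$$m\ge\frac1\psi\sum_i\beta_i+\Big(\frac1{w(1)}-\frac1\psi\Big)\sum_i\alpha_i.$$
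Substituting (6) and (7) completes the proof. ∎

## IV. The transition via simultaneous covering

The preceding theorems leave a window near $\tau=\sqrt n$. We close it when the pretenders dominate.

**Theorem 7.** *If $p$ is fixed, $\tau\ge n^\epsilon$ and $t\le\tau/\ln n$, then*
$$M=\Theta\left(\min\left\{\frac{\tau^2}{\ln^2n},\ n\ln\Big(2+\frac{\tau^2}{n}\Big)\right\}\right).$$

So far we have paid separately for each item whose tests we saturate. Here we must saturate the tests of a growing number of items at a constant times the price of one. The next lemma does this. Its first step is an entropy regularization, in the spirit of [14].

**Lemma 8.** *Let $h$ be as in (4), and let $r=\lfloor(\ln n)^{1/5}\rfloor$. Suppose that $1\le\kappa\le n^{0.6}$ and $1\le m\le\kappa^2$, and let $G$ be a set of at least $n/2$ items. Then there are sets $L\subseteq G$ and $S\supseteq L$, with $|L|\ge r/3$ and $|S|\le300\kappa h$, such that the pretender set $S$ saturates every test meeting $L$.*

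*Proof:* **Step 1: a stable distribution.** For a probability distribution $\nu$ on $G$, write $\nu_j=\nu(A_j)$. Let $U$ be uniform on $G$, and put $\phi(x)=1-e^{-\kappa x}$ and $\lambda=\ln n/(10m)$. Let $\mu$ minimize
$$F(\nu)=\mathrm{KL}(\nu\|U)+\lambda\sum_j\phi(\nu_j).$$
Since $x\ln x$ has slope $-\infty$ at zero, $\mu$ has full support. Hence there is a constant $c$ such that
$$\ln\frac{\mu(v)}{U(v)}+\lambda\sum_{j\in\Gamma(v)}\phi'(\mu_j)=c\qquad\text{for all }v\in G.\tag{8}$$
Averaging (8) under $\mu$ and using $x\phi'(x)\le\phi(x)$ gives $c\le F(\mu)\le F(U)\le\lambda m$. Thus $\mu(v)\le2n^{-0.9}$ for all $v$.

For any $\nu$, put $x_j=\kappa(\nu_j-\mu_j)$, and let $\xi(x)=e^{-x}-1+x\ge0$. Averaging (8) under $\nu$ and under $\mu$ gives
$$0\le F(\nu)-F(\mu)=\mathrm{KL}(\nu\|\mu)-\lambda\sum_je^{-\kappa\mu_j}\xi(x_j).\tag{9}$$

Call test $j$ *heavy* if $\kappa\mu_j\ge1$, *light* if $\kappa\mu_j<1/r$, and *middle* otherwise. Suppose that $\nu\le r^r\mu$ pointwise. Then $\mathrm{KL}(\nu\|\mu)\le r\ln r$, and (9) gives
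$$\sum_{j\text{ middle}}\xi(x_j)\le\frac{10e\,mr\ln r}{\ln n}=o(m/r^3).$$
We have $\xi(x)\ge x^2/2$ for $x\le0$, and $\xi(x)\ge x-1$ for all $x$. These give, respectively,
$$\#\{j\text{ middle}:\nu_j<\mu_j/2\}\le\frac mr,\qquad\sum_{j\text{ middle}}\nu_j\le\frac{3m}{\kappa}.\tag{10}$$

**Step 2: tilting toward $r$ items.** For $a,v\in G$, let $f_a(v)$ be the largest value of $1/(\kappa\mu_j)$ over middle tests containing both $a$ and $v$. If there is no such test, let $f_a(v)=1$. Thus $1\le f_a\le r$.

Draw $a_1,\dots,a_r$ independently from $\mu$, and define probability distributions
$$\nu\propto\mu\prod_sf_{a_s},\qquad\nu^s\propto\mu\prod_{s'\ne s}f_{a_{s'}}.$$
All of them are at most $r^r\mu$. Also $\nu=\nu^sf_{a_s}/Z_s$, where
$$Z_s=\sum_v\nu^s(v)f_{a_s}(v)\le1+\sum_{j\in\Gamma(a_s),\ j\text{ middle}}\frac{\nu^s_j}{\kappa\mu_j}.$$
The item $a_s$ is independent of $\nu^s$ and lies in $A_j$ with probability $\mu_j$. So (10) gives $\mathbb EZ_s\le1+3m/\kappa^2\le4$.

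Call a test of $a_s$ *lost* if it is light, or if it is middle and $\nu^s_j<\mu_j/2$. By the same independence and (10), the expected number of lost tests of $a_s$ is at most $2m/(\kappa r)\le2\kappa/r$.

Call $s$ *good* if $Z_s\le16$ and $a_s$ has at most $8\kappa/r$ lost tests. By Markov's inequality, each $s$ is good with probability at least $1/2$. The $a_s$ are distinct with probability $1-o(1)$. We can therefore fix an outcome in which they are distinct and at least $r/3$ indices are good. Let $L=\{a_s:s\text{ good}\}$. If $s$ is good and $j$ is a middle test of $a_s$ that is not lost, then
$$\nu_j\ge\frac{\nu^s_j}{\kappa\mu_jZ_s}\ge\frac1{32\kappa}.$$

**Step 3: choosing the pretenders.** Put each $v\in G$ into $S$ independently with probability $64\kappa h(\mu(v)+\nu(v))$. This is less than one, because $\mu(v)\le2n^{-0.9}$ and $r^r=n^{o(1)}$.

Each heavy test, and each test with $\nu_j\ge1/(32\kappa)$, receives at least $2h$ elements in expectation. By Chernoff's bound, it receives fewer than $h$ with probability at most $e^{-h/4}\le n^{-2}$. Also $m\le n^{1.2}$ and $\mathbb E|S|=128\kappa h$. So some outcome saturates all these tests and has $|S|\le256\kappa h$.

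Finally, add $L$ to $S$, and add $\min\{h,|A_j|\}$ members of each of the at most $8\kappa$ lost tests of $L$. ∎

*Proof of Thm. 7:* Here $k=\Theta(\tau/\ln n)$ and $d=O(1)$, so (1) gives $M=O(\tau^2/\ln^2n)$. This is the required upper bound when $\tau^2/n\le\ln^2n$. For larger $\tau$ we have $\tau^2/n\le\ell\le4\tau^2/n$, so Theorem 6 also gives $M=O(n\ln(\tau^2/n))$.

Theorem 6 gives the lower bound when $\tau^2/n\ge(\ln n)^C$, for a large enough constant $C$. Otherwise $\tau\le n^{0.6}$ and $\ln(2+\tau^2/n)=O(\ln\ln n)$. Put $\kappa=\tau/(300h)$. It suffices to rule out a universal scheme with
$$m\le\min\Big\{\kappa^2,\ \frac{n\ln\ln n}{20\psi}\Big\}.$$
In such a scheme $\sum_i\beta_i\le m\psi$, so the set $G=\{i:\beta_i\le0.1\ln\ln n\}$ has at least $n/2$ items. Take $L$ and $S$ from Lemma 8, so that $|S|\le\tau$, and let $T=\emptyset$. By (5),
$$\sum_{i\in L}\rho_i\ge(1-o(1))\frac r3(\ln n)^{-0.1}\to\infty,$$
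contradicting Lemma 2(b). ∎

**Remark 2** (What remains open). *When $K=n^{o(1)}$, the bounds (1) and (2) can differ by a factor of order $\min\{\ln2k,d\}$. This is the familiar gap for disjunct matrices, present already at $\tau=0$. Theorem 7 requires $t\le\tau/\ln n$. For larger $t$ and polylogarithmic $\ell$, the error term in (3) can dominate, and we have not determined the order there.*
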